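\documentclass[a4paper,abstracton]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Tight Conditional Limits on Improving the Element-Wise Worst-Case Guarantee for Robust Selection Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a robust combinatorial problem with $n$ items, $N$ scenarios, and at most $p$ items per solution. Goerigk showed that optimizing for the element-wise worst-case scenario gives a $p$-approximation. We determine how much time it takes to improve this guarantee.

For selection, representatives selection, and spanning trees and shortest paths in multigraphs, a simple extension of the method has ratio $\lceil p/k\rceil$ and takes time roughly $n^kN$. Under the Strong Exponential Time Hypothesis, for all fixed $k<p$, no ratio below $p/k$ is possible in time $n^{k+1-\varepsilon}N^{O(1)}$. Thus the element-wise worst-case is optimal among methods that are subquadratic in $n$, and the best exponent of $n$ for an integer ratio $\rho<p$ is exactly $\lceil p/\rho\rceil$. Under the Exponential Time Hypothesis, every deterministic polynomial-time algorithm has ratio $\Omega(\min\{p,\log N/\log\log N\})$ for infinitely many $N$ and all $p\le N$. For the two selection problems, this matches the known guarantees in both parameters at once.
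\end{abstract}

\textbf{Keywords:} robust optimization; combinatorial optimization; hardness of approximation; fine-grained complexity

\section{Introduction}

Let $\X\subseteq\{0,1\}^n$ be the feasible set of a combinatorial problem, and let $\pmb{c}^1,\ldots,\pmb{c}^N\ge\pmb{0}$ be a list of cost scenarios. We identify solutions with subsets of $[n]$ and study the problem
\[ OPT=\min_{S\in\X} f(S),\qquad\text{where } f(S)=\max_{i\in[N]}\sum_{j\in S}c^i_j. \tag{\textsc{MinMax}} \]
A survey is given in \cite{ABV}. Throughout, $p=\max_{S\in\X}|S|$ is the largest size of a solution. This is the quantity called $|X|$ in \cite{G}.

We work with four \emph{basic problems}. In \emph{selection}, any $p$ items form a solution. In \emph{representatives selection}, the items are partitioned into $p$ groups, and one item is taken from each. In \emph{spanning tree} and \emph{shortest path}, the items are the edges of a graph, and parallel edges are allowed.

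A common heuristic for \textsc{MinMax} solves the nominal problem for one representative scenario. The average scenario gives an $N$-approximation, and so does the element-wise worst-case scenario $\overline{c}_j=\max_i c^i_j$ \cite{ABV}. Goerigk \cite{G} refines these guarantees with a linear program that has a constraint for each scenario and each set of $k$ items, and tests it on selection. He also proves a guarantee that does not depend on $N$.

\begin{theorem}[\cite{G}]\label{th-g}
An optimal solution for the scenario $\overline{\pmb{c}}$ is a $p$-approximation for \textsc{MinMax}.
\end{theorem}

For the two selection problems, rounding a linear relaxation is better once $p$ is large.

\begin{theorem}[\cite{Doerr,KKZ15}]\label{th-round}
Min-max selection and min-max representatives selection have deterministic polynomial-time $O(\log N/\log\log N)$-approximation algorithms.
\end{theorem}

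On the negative side, selection has no constant-factor approximation unless P${}={}$NP \cite{KKZ13}. Representatives selection has no $O(\log^{1-\varepsilon}N)$-approximation unless NP has quasi-polynomial algorithms \cite{KKZ15}. In that reduction, $p$ is larger than any fixed power of the gap, so it leaves open whether Theorem~\ref{th-g} can be improved substantially. The relaxations behind Theorem~\ref{th-round} have integrality gap $\Omega(\log N/\log\log N)$ \cite{Doerr,KKZ15}, but this does not restrict other algorithms.

This paper makes three contributions. In Section~\ref{sec-alg}, we observe that taking the worst case over blocks of $k$ items gives ratio $\lceil p/k\rceil$ for the basic problems, in time roughly $n^kN$. In Section~\ref{sec-seth}, we prove that for fixed $k<p$, every ratio below $p/k$ needs time $n^{k+1-o(1)}$ under the Strong Exponential Time Hypothesis (SETH). This fixes the exponent for every integer ratio below $p$. In Section~\ref{sec-eth}, we let $p$ grow and assume only the Exponential Time Hypothesis (ETH). We show that for the two selection problems, no polynomial-time algorithm improves on the better of Theorems~\ref{th-g} and \ref{th-round} by more than a constant factor, which depends on the algorithm.

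In technique, the closest work concerns parameterized set cover \cite{KLM,Lin,GR,LZ}. Say that an item covers the scenarios in which it costs nothing. For $0/1$ costs, those papers show that it is hard to tell whether some $k+1$ items form a cover or no $p$ items do. For selection, this only separates $OPT\le p-1$ from $OPT=p$. To obtain $OPT\le k$, we need $p$ items of which \emph{every} $k+1$ form a cover. We achieve this by letting the items be shares of a satisfying assignment, as in Shamir's threshold scheme \cite{Shamir}. The conversion of communication protocols into hard instances is due to \cite{ARW,KLM}, and the idea of enumerating small hashed configurations that contain no solution is taken from Guruswami and Ren \cite{GR}. Other tools are credited where they are used.

All algorithms are deterministic. We use the hypotheses of \cite{IP} in the following forms, which are equivalent to the usual ones by the sparsification lemma \cite{IPZ}.
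\begin{description}
\item[ETH.] There is an $\varepsilon_0>0$ such that 3-SAT with $v$ clauses cannot be decided in time $O(2^{\varepsilon_0v})$.
\item[SETH.] For every $\varepsilon>0$, there are $\omega$ and $\kappa$ such that SAT with $v$ variables and at most $\kappa v$ clauses of length at most $\omega$ cannot be decided in time $O(2^{(1-\varepsilon)v})$.
\end{description}

\section{Solution construction based on the block-wise worst-case}\label{sec-alg}

The function $f$ is monotone and subadditive. Theorem~\ref{th-g} holds because every item $j$ of an optimal solution has $\overline{c}_j=f(\{j\})\le OPT$. The same inequality is true for every block of items from an optimal solution. This leads to an elementary enumeration method, which serves as the benchmark for our lower bounds.

\begin{theorem}\label{th-block}
Let $k\ge1$ be fixed. Each basic problem has a $\lceil p/k\rceil$-approximation algorithm that uses $O(n^k(p^2N+\log n))$ arithmetic operations.
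\end{theorem}
\begin{proof}
Let $S^*$ be optimal. In the first three problems, $\X$ is the set of bases of a matroid of rank $p$. Start with $S=\emptyset$. While $|S|<p$, put $r=\min\{k,p-|S|\}$. Among all sets $B$ of $r$ new items for which $S\cup B$ is independent, choose one with smallest $f(B)$ and add it to $S$. By the augmentation property, some subset of $S^*$ is a candidate, so $f(B)\le OPT$. There are $\lceil p/k\rceil$ rounds, and the ratio follows from subadditivity. Each round inspects at most $n^k$ sets, with $O(N+p)$ operations per set.

For shortest path, build an auxiliary graph on the same nodes. For each path $B$ with at most $k$ edges, it has an edge of length $f(B)$ between the ends of $B$. Cutting $S^*$ into pieces shows that the distance from source to sink is at most $\lceil p/k\rceil OPT$. A shortest auxiliary path expands to a walk, which contains a source-sink path $S$. By monotonicity and subadditivity, $f(S)$ is at most this distance. Dijkstra's algorithm gives the time bound.
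\end{proof}

For $k=1$, this is the element-wise worst-case algorithm. The linear program of \cite{G} also considers all sets of $k$ items, but it does not have the same guarantee.

\begin{example}
Take a selection problem with $N=p$ scenarios and $p$ rows of $p$ items each. The items in row $i$ cost $1$ in scenario $i$ and $0$ otherwise, so $OPT=1$. The linear program looks for a convex combination $\pmb{c}=\sum_i\lambda_i\pmb{c}^i$ and the largest $t$ with $t\sum_{j\in B}c^i_j\le\sum_{j\in B}c_j$ for all $i$ and all sets $B$ of size $k\le p$. Sets within row $i$ force $t\le\lambda_i$. Hence the unique optimum is the average scenario, with $t=1/p$. A full row is optimal for this scenario and has value $p$, whatever $k$ is. The block-wise method returns a solution of value at most $\lceil p/k\rceil$.
\end{example}

\section{Hard instances based on shared assignments}\label{sec-seth}

We now show that the exponent in Theorem~\ref{th-block} cannot be improved. The instances in this section and the next have $0/1$ costs, and their items are partitioned into $p$ groups.

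\begin{definition}
Such an instance is \emph{$k$-light} if some set $S$ with one item from each group has $f(S)\le k$. It is \emph{heavy} if every set $S$ of $p$ items has $f(S)=p$.
\end{definition}

Such an instance can be read as any of the basic problems. For selection, ignore the groups. For the graph problems, take nodes $0,\ldots,p$ and let the $i$th group be a bundle of parallel edges from $i-1$ to $i$. In each case, all solutions have size $p$, a $k$-light instance has $OPT\le k$, and a heavy instance has $OPT=p$.

Fix $1\le k<p$ and put $K=k+1$. Let $\Phi$ be a formula with $v$ variables and at most $\kappa v$ clauses of length at most $\omega$. In this section, hidden constants depend on $p$, $\kappa$ and $\omega$. Choose a field $\F$ of constant size $q=2^r\ge p$ and a set $A\subseteq\F$ of $p$ \emph{labels}. After adding a constant number of variables, we have $v=Kr\ell$ for an integer $\ell$.

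We identify an assignment with a vector $Z=(Z_1,\ldots,Z_\ell)$ of polynomials over $\F$ of degree less than $K$. Each variable is one bit of one coefficient. The items are the pairs
\[ (a,w)\in A\times\F^\ell, \]
grouped by their label $a$. Thus $n=p\,2^{v/K}$. If $T\subseteq A$ has size $K$, then any items $(a,w_a)_{a\in T}$ \emph{determine} an assignment, namely the unique $Z$ with $Z(a)=w_a$ for all $a\in T$.

\begin{lemma}\label{lem-ov}
For some $L=O(\sqrt v)$, there are matrices $u_{T,a}(w)\in\{0,1\}^{L\times L}$, each computable in time polynomial in $v$, such that
\[ \sum_{x,y\in[L]}\ \prod_{a\in T}u_{T,a}(w_a)_{xy} \]
is the number of clauses violated by the assignment that $(a,w_a)_{a\in T}$ determine.
\end{lemma}
\begin{proof}
For a clause $C$, let $B_C\subseteq[\ell]$ be the set of the at most $\omega$ coordinates that hold its variables. Interpolation works coordinate by coordinate. So for given $T$, whether $C$ is violated depends only on the restrictions of the vectors $w_a$ to $B_C$. List all pairs $(C,(\pi_a)_{a\in T})$ with $\pi_a\in\F^{B_C}$ such that these restrictions violate $C$. There are at most $\kappa vq^{K\omega}=O(v)$ pairs, and we place them in distinct positions of an $L\times L$ array. Set $u_{T,a}(w)_{xy}=1$ if and only if position $(x,y)$ holds a pair and the restriction of $w$ to $B_C$ equals $\pi_a$ for this pair.
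\end{proof}

We check this sum with the protocol of Aaronson and Wigderson \cite{AW}, in a multi-party form as in \cite{KLM}. Let $P$ be a prime with $2^pKL<P\le2^{p+1}KL$. Let $U_{T,a,y}(w;t)\in\F_P[t]$ be the polynomial of degree less than $L$ that takes the value $u_{T,a}(w)_{xy}$ at each $t=x\in[L]$. With items $(a,w_a)_{a\in T}$ we associate
\begin{equation}
H(t)=\sum_{y\in[L]}\prod_{a\in T}U_{T,a,y}(w_a;t). \label{eq-h}
\end{equation}
This polynomial has degree less than $KL$. At $x\in[L]$, it is a sum of $L<P$ zeros and ones. Hence $H$ vanishes on $[L]$ if and only if the items determine a satisfying assignment.

A \emph{guess} $G$ specifies, for each $K$-subset $T$ of $A$, a polynomial $G_T\in\F_P[t]$ of degree less than $KL$ that vanishes on $[L]$. We build one instance per guess. For $\beta\in\F_P$, the \emph{signature} of an item is
\[ \sigma_\beta(a,w)=\Big(a,\ \big(U_{T,a,y}(w;\beta)\big)_{T\ni a,\ y\in[L]}\Big). \]
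Let $\Sigma$ be the set of all tuples of this format, so $|\Sigma|\le pP^{2^pL}$. Consider $K$ elements of $\Sigma$ whose labels are distinct and form the set $T$. We call them \emph{accepted at $\beta$} if inserting their entries into the right-hand side of \eqref{eq-h} gives $G_T(\beta)$.

The instance $I_G$ has one scenario for each $\beta\in\F_P$ and each set $R\subseteq\Sigma$ of size at most $p$ that has no subset accepted at $\beta$. In this scenario, an item costs $1$ if its signature $\sigma_\beta$ lies in $R$, and $0$ otherwise. There are at most $P^{2^pKL}$ guesses, and each instance has at most $P(|\Sigma|+1)^p$ scenarios. Both numbers are $2^{O(\sqrt v\log v)}$, and all instances together can be built in time $n\,2^{o(v)}$.

\begin{lemma}\label{lem-gap1}
If $\Phi$ is satisfiable, then some $I_G$ is $k$-light. Otherwise, every $I_G$ is heavy.
\end{lemma}
\begin{proof}
Let $Z$ be a satisfying assignment, and put $S=\{(a,Z(a)):a\in A\}$. Any $K$ items of $S$ determine $Z$. Their polynomials \eqref{eq-h} therefore form a guess $G$. For this guess, the signatures of any $K$ items of $S$ are accepted at every $\beta$. So each scenario charges at most $K-1=k$ items of $S$.

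Now let $\Phi$ be unsatisfiable, and fix a guess $G$ and a set $S$ of $p$ items. Take $K$ items of $S$ with distinct labels, forming the set $T$. Their polynomial $H$ does not vanish on all of $[L]$. Thus $H\ne G_T$, and the two polynomials agree in fewer than $KL$ points. As $S$ has $2^p$ subsets and $P>2^pKL$, some $\beta$ avoids all these points of agreement. Then $R=\sigma_\beta(S)$ has no subset accepted at $\beta$, and its scenario charges every item of $S$.
\end{proof}

\begin{theorem}\label{th-seth}
Assume SETH, and fix integers $1\le k<p$ and $\varepsilon>0$. No basic problem has an algorithm with running time $O(n^{k+1-\varepsilon}N^{O(1)})$ and ratio less than $p/k$ on instances with solution size $p$. This holds even for $0/1$ costs and $N=n^{o(1)}$.
\end{theorem}
\begin{proof}
We may assume $\varepsilon\le1$. Run such an algorithm on every $I_G$. By Lemma~\ref{lem-gap1}, it returns a solution of value less than $p$ for some $G$ if and only if $\Phi$ is satisfiable. The total time is
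\[ n^{K-\varepsilon}\,2^{o(v)}=2^{(1-\varepsilon/K)v+o(v)}. \]
Since $\varepsilon/K$ does not depend on $\omega$ or $\kappa$, this contradicts SETH.
\end{proof}

The case $k=1$ applies to every method that constructs a representative scenario in time $O(n^{2-\varepsilon}N^{O(1)})$. Under SETH, no such method has a better guarantee in terms of $p$ than the scenario $\overline{\pmb{c}}$. For the other integer ratios, we obtain the following.

\begin{corollary}\label{cor-exp}
Fix integers $1\le\rho<p$. Each basic problem with solution size $p$ has a $\rho$-approximation that uses $O(n^{\lceil p/\rho\rceil}(N+\log n))$ operations. Under SETH, it has none with running time $O(n^{\lceil p/\rho\rceil-\varepsilon}N^{O(1)})$ for any $\varepsilon>0$.
\end{corollary}
\begin{proof}
Use Theorem~\ref{th-block} with $k=\lceil p/\rho\rceil$, for which $\lceil p/k\rceil\le\rho$. Use Theorem~\ref{th-seth} with $k=\lceil p/\rho\rceil-1$, for which $\rho<p/k$.
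\end{proof}

The ratio $p/k$ in Theorem~\ref{th-seth} cannot be replaced by $\lceil p/k\rceil$ in general. Take selection with $p=3$ and $k=2$. Binary search and triangle detection by fast matrix multiplication find a triple that minimizes the largest value of $f$ on its three pairs, in time $O(n^2N+n^{2.38})$. Each pair then has value at most $OPT$, and each item lies in two pairs. So the triple is a $3/2$-approximation.

\section{On the number of scenarios}\label{sec-eth}

Theorem~\ref{th-round} shows that a gap of order $p$ can only be hard if $N\ge p^{\Omega(p)}$. Our bound on the number of scenarios in Section~\ref{sec-seth} is doubly exponential in $p$. We now give a second construction, which reaches $N=p^{O(p)}$ at the price of a constant factor in the exponent of the running time. There are two changes. We remove the guesses by encoding the formula with quadratic equations, and we describe a scenario by only $O(1)$ field elements per charged label on average.

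Fix an integer $m\ge1$, and put $d=2m$ and $K=3m$. In this section, hidden constants depend on $m$, and logarithms are binary. Let $\Phi$ be a formula with $v$ clauses of three literals each, where $v$ is sufficiently large, and let $K\le p\le v$.

To have $p$ labels, we need a large field, and each field element must then carry many bits of the assignment. The next lemma lets us multiply these bits in parallel. Such maps are called reverse multiplication-friendly embeddings and are due to \cite{CCXY,BMN}. We repeat the known argument to obtain the parameters that we need. Let $*$ denote the coordinate-wise product.

\begin{lemma}\label{lem-rmfe}
For every power of two $s\ge2$, there are $\F_2$-linear maps $\phi:\F_2^s\to\F_{2^{14s}}$ and $\psi:\F_{2^{14s}}\to\F_2^s$ with $\psi(\phi(x)\phi(y))=x*y$ for all $x,y$.
\end{lemma}
\begin{proof}
The tower of Garcia and Stichtenoth \cite{GS} contains a function field over $\F_4$ of genus $g\le s$ with $s$ distinct rational places $P_1,\ldots,P_s$. There are places of every degree at least $4g+3$ \cite[Corollary~5.2.10]{Sti}. Let $P_0$ be one of degree $7s$, so that its residue field is $\F_{2^{14s}}$. By weak approximation, there is a divisor $\Delta$ of degree $3s$ whose support avoids $P_0,\ldots,P_s$.

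As $3s-s\ge2g-1$, the Riemann--Roch theorem shows that evaluation at $P_1,\ldots,P_s$ maps $\mathcal{L}(\Delta)$ onto $\F_4^s$. Choose an $\F_2$-linear map $x\mapsto F_x\in\mathcal{L}(\Delta)$ with $F_x(P_i)=x_i$, and set $\phi(x)=F_x(P_0)$. As $6s<7s$, evaluation at $P_0$ is injective on $\mathcal{L}(2\Delta)$. Let $\pi:\F_4\to\F_2$ be $\F_2$-linear with $\pi(1)=1$. Set $\psi(F(P_0))=(\pi(F(P_i)))_{i\in[s]}$ for $F\in\mathcal{L}(2\Delta)$, and extend $\psi$ linearly. Taking $F=F_xF_y$ gives the claim.
\end{proof}

Let $s$ be the smallest power of two with $q:=2^{14s}\ge v^{K+2}$, so that $q\le v^{2K+4}$. The maps $\phi$ and $\psi$ can be found by exhaustive search in time $2^{O(\log^2v)}$. From now on, $\F=\F_q$, and $\Tr:\F\to\F_2$ is the trace. Put $\ell=2\lceil3v/(ms)\rceil$, which is at most $v$. Fix distinct points $\theta_1,\ldots,\theta_m\in\F$.

\begin{definition}
A \emph{curve} is a vector $Z\in\F[t]^\ell$ of polynomials of degree less than $m$. A \emph{test} is a vector $Q=(Q_1,\ldots,Q_m)$ of polynomials over $\F$ in $\ell$ variables, each of degree at most two. A vector $G\in\F[t]^m$ is \emph{valid} if $\Tr(\sum_{i\in[m]}G_i(\theta_i))=0$. The curve $Z$ \emph{passes} the test $Q$ if $Q(Z)$ is valid.
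\end{definition}

The entries of $Q(Z)$ have degree at most $2m-2<d$.

\begin{lemma}\label{lem-tests}
A list of $q^2$ tests with the following properties can be computed in time $2^{O(\log^2v)}$. If $\Phi$ is satisfiable, then some curve passes all of them. Otherwise, every curve fails at least a quarter of them.
\end{lemma}
\begin{proof}
Introduce unknowns $x_j,y_j\in\F_2$ for each of the $3v$ literal occurrences. Require $x_j+x_{j'}=0$ for equal literals, $x_j+x_{j'}=1$ for complementary literals, and $\sum_{j\in C}x_jy_j=1$ for each clause $C$. This system is solvable if and only if $\Phi$ is satisfiable. It is affine in $x$ and $x*y$.

Pad $x$ and $y$ with unused bits, and split them into blocks $x^{ib},y^{ib}\in\F_2^s$ for $i\in[m]$ and $b\in[\ell/2]$. We pass to new unknowns $z_i=(\xi_{ib},\eta_{ib})_{b\in[\ell/2]}\in\F^\ell$. Require that all $\xi_{ib}$ and $\eta_{ib}$ lie in the image of $\phi$, which is an $\F_2$-linear condition. In the old equations, replace $x^{ib}$ by $\psi(\xi_{ib}\phi(\pmb{1}))$, and replace $x^{ib}*y^{ib}$ by $\psi(\xi_{ib}\eta_{ib})$. By Lemma~\ref{lem-rmfe}, the new system is solvable if and only if the old one is.

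The new system has $M=O(v^2)$ equations, so $M\le q/2$. Each is $\F_2$-affine in the elements $\xi_{ib}$, $\eta_{ib}$ and $\xi_{ib}\eta_{ib}$. Every $\F_2$-affine function from $\F$ to $\F_2$ has the form $\xi\mapsto\Tr(\gamma\xi+\gamma')$. Hence, for suitable tests $Q^r$, the equations read
\[ E_r(z):=\Tr\Big(\sum_{i\in[m]}Q^r_i(z_i)\Big)=0\qquad\forall r\in[M]. \]
For each $(\alpha,\mu)\in\F^2$, put the test $\sum_r\Tr(\mu\alpha^{r-1})Q^r$ on the list. The coefficients are the small-bias construction of \cite{AGHP}.

Curves correspond bijectively to values of the unknowns through $z_i=Z(\theta_i)$. A curve passes the test for $(\alpha,\mu)$ if and only if
\[ \Tr\Big(\mu\sum_{r\in[M]}E_r(z)\alpha^{r-1}\Big)=0. \]
This always holds if $z$ solves the system. Otherwise, the inner sum is nonzero for at least half of all $\alpha$, and then the trace is nonzero for half of all $\mu$.
\end{proof}

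As before, we choose a set $A\subseteq\F$ of $p$ labels and take the items $A\times\F^\ell$, grouped by label. Their number is
\begin{equation}
n=pq^\ell\le vq^2\,2^{84v/m}\le2^{85v/m}. \label{eq-n}
\end{equation}
The item $(a,w)$ \emph{lies on} the curve $Z$ if $Z(a)=w$. Items on one curve have distinct labels, and any $m$ items lie on at most one common curve. For $\beta\in\F$, put $h_\beta(w)=\sum_{b\in[\ell]}w_b\beta^{b-1}$. Let $J=O(\log p)$ be the smallest integer with $p^m(3/4)^J\le1/4$. Scenarios will be described by the following objects.

\begin{definition}
A \emph{record} consists of an element $\beta\in\F$, tests $Q^{(1)},\ldots,Q^{(J)}$ from the list, and a table with $p$ rows. Row $e$ has a label $a_e\in A$, a fingerprint $\gamma_e\in\F$, and $J$ cells. Each cell is blank or is filled with an element of $\F^m$.

An item $(a,w)$ \emph{matches} row $e$ if $a=a_e$, $h_\beta(w)=\gamma_e$, and every filled cell $j$ of the row contains $Q^{(j)}(w)$.

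A set of $K$ rows is \emph{aligned} if their labels are distinct and some polynomial of degree less than $m$ takes the value $\gamma_e$ at $a_e$ for each of them.

The record is \emph{admissible} if every aligned set has a column in which its $K$ cells are all filled and their interpolant is not valid. Here the interpolant is the vector in $\F[t]^m$ of degree less than $K$ whose value at $a_e$ is the cell of row $e$.
\end{definition}

Using all admissible records would give up to $v^{O(p\log p)}$ scenarios, which is too many. We therefore enumerate only sparsely filled records and \emph{complete} them as follows. Suppose that an aligned set has at least $d$, but not all, of its cells filled in some column. Take the lexicographically first such set and column. Interpolate the first $d$ filled cells by polynomials of degree less than $d$, and fill the blank cells of this set and column by evaluating at their labels. Repeat until no such set and column remain.

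The next lemma will show that $O(p)$ filled cells suffice. The reason is that an item on few curves takes part in few tests, while the cells of an item on many curves can usually be interpolated from other items. The use of a random order for the second point is borrowed from rate bounds for locally recoverable codes \cite{TBF}.

Fix a set $S$ of $p$ items, and call a curve \emph{rich} if at least $K$ items of $S$ lie on it. Given tests $Q^{(1)},\ldots,Q^{(J)}$, let $\Gamma_j$ be the set of rich curves that pass the first $j-1$ of them. Given also a linear order on $S$, let $S_j$ be the set of items $e\in S$ such that
\begin{itemize}
\item $e$ lies on some curve of $\Gamma_j$, and
\item every curve of $\Gamma_j$ through $e$ contains fewer than $d$ items of $S$ that precede $e$.
\end{itemize}

\begin{lemma}\label{lem-compress}
There is an integer $C_1$, depending only on $m$, with the following property. If $\Phi$ is unsatisfiable, then for every $S$ there are tests from the list and an order such that $\Gamma_{J+1}=\emptyset$ and $\sum_{j\in[J]}|S_j|\le C_1p$.
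\end{lemma}
\begin{proof}
Draw the tests independently and uniformly from the list. Order the items by independent uniform values in $[0,1]$. There are at most $p^m$ rich curves. By Lemma~\ref{lem-tests} and the choice of $J$, we have $\Gamma_{J+1}\ne\emptyset$ with probability at most $1/4$.

Fix $e\in S$, and let $D_j$ be the number of curves of $\Gamma_j$ through $e$. Condition on the tests, and suppose that $D_j\ge1$. Take a maximal family $B_1,\ldots,B_\nu$ of pairwise disjoint $d$-subsets of $S\setminus\{e\}$, each lying on one of these $D_j$ curves. Each of the curves contains at least $K-1$ items of $S\setminus\{e\}$. By maximality, at most $d-1$ of them are outside $B_1\cup\dots\cup B_\nu$. So at least $K-d=m$ are inside, and these determine the curve. It follows that $D_j\le(d\nu)^m$. If $e\in S_j$, then no $B_i$ precedes $e$ entirely. Hence
\begin{equation}
\Pr[e\in S_j\mid\text{tests}]\le\int_0^1(1-t^d)^\nu\,\mathrm{d}t\le\int_0^\infty\exp(-\nu t^d)\,\mathrm{d}t\le2\nu^{-1/d}\le4D_j^{-1/(md)}. \label{eq-prob}
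\end{equation}
If $D_j=0$, then $e\notin S_j$.

The sequence $D_j$ is nonincreasing. Given the first $j-1$ tests, the expectation of $D_{j+1}$ is at most $\frac34D_j$. By Markov's inequality, $D_{j+1}\le\frac78D_j$ then holds with probability at least $1/7$. So for each $i\ge0$, the expected number of indices $j\in[J]$ with $(8/7)^i\le D_j<(8/7)^{i+1}$ is at most $7$. Together with \eqref{eq-prob}, this gives
\[ \sum_{j\in[J]}\Pr[e\in S_j]\le28\sum_{i\ge0}(7/8)^{i/(md)}=:C_0<\infty. \]
Put $C_1=\lceil4C_0\rceil$. Summing over $e$ and applying Markov's inequality shows that $\sum_j|S_j|>C_1p$ has probability at most $1/4$. Thus both properties hold with probability at least $1/2$.
\end{proof}

The instance $I(\Phi,p)$ has one scenario for each record with at most $C_1p$ filled cells whose completion is admissible. In this scenario, an item costs $1$ if it matches some row of the completion, and $0$ otherwise. The number of records to be inspected is at most
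\begin{equation}
q\cdot q^{2J}\cdot(pq)^p\cdot(1+pJq^m)^{C_1p}\le v^{C_2p}, \label{eq-count}
\end{equation}
where $C_2\ge1$ depends only on $m$. Since $K$ is constant, completing a record, checking admissibility, and checking one item each take time polynomial in $v$.

\begin{lemma}\label{lem-gap2}
If $\Phi$ is satisfiable, then $I(\Phi,p)$ is $(K-1)$-light. Otherwise, it is heavy.
\end{lemma}
\begin{proof}
Let $\Phi$ be satisfiable, let $Z$ pass all tests, and put $S=\{(a,Z(a)):a\in A\}$. Suppose that $K$ items of $S$ match rows of an admissible record. These rows have distinct labels, and their fingerprints are values of the polynomial $h_\beta(Z)$. So they are aligned. In each column $j$ in which their cells are all filled, the interpolant is $Q^{(j)}(Z)$, which is valid. This contradicts admissibility. Hence $f(S)\le K-1$.

Now let $\Phi$ be unsatisfiable, and let $S$ be any set of $p$ items. We first choose $\beta$. Consider $K$ items of $S$ with distinct labels that do not lie on a common curve. Let $Z$ be the curve through the first $m$ of them, and let $(a,w)$ be one with $w\ne Z(a)$. Their values under $h_\beta$ can only be aligned if $h_\beta(w-Z(a))=0$, which holds for fewer than $\ell$ values of $\beta$. As $p^K\ell\le v^{K+1}<q$, we can choose $\beta$ so that this happens for no such set.

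Take the tests and the order from Lemma~\ref{lem-compress}. Form the record with one row for each item $e=(a,w)$ of $S$, having label $a$ and fingerprint $h_\beta(w)$. Fill cell $j$ of this row with its true value $Q^{(j)}(w)$ if $e\in S_j$, and leave it blank otherwise. At most $C_1p$ cells are filled. By the choice of $\beta$, a set of $K$ rows is aligned if and only if its items lie on a curve $Z$. Since $Q^{(j)}(Z)$ has degree less than $d$, the completion only writes true values. So every item of $S$ matches its own row of the completion.

We claim that the completion has cell $j$ filled for every item $e\in S$ on a curve of $\Gamma_j$. We use induction along the order. The claim is clear if $e\in S_j$. Otherwise, some curve of $\Gamma_j$ contains $e$ and $d$ earlier items, whose cells in column $j$ are filled. This curve is rich, so these $d+1$ rows extend to an aligned set. The completion therefore cannot stop while the cell of $e$ is blank.

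Finally, take any aligned set. Its items lie on a rich curve $Z$. As $\Gamma_{J+1}=\emptyset$, there is a first test $Q^{(j)}$ that $Z$ fails, and then $Z\in\Gamma_j$. By the claim, the $K$ cells in column $j$ are filled. Their interpolant is $Q^{(j)}(Z)$, which is not valid. So the completion is admissible, and its scenario charges all items of $S$.
\end{proof}

\begin{theorem}\label{th-eth}
Assume ETH, and consider any basic problem with $0/1$ costs.
\begin{enumerate}
\item[(a)] For every polynomial-time algorithm, there are a constant $\delta>0$ and infinitely many $N$ such that the following holds for every $p\in[N]$. On instances with $N$ scenarios, at most $2N$ items and solution size $p$, the worst-case ratio of the algorithm is at least
\[ \delta\cdot\min\Big\{p,\ \frac{\log N}{\log\log N}\Big\}. \]
\item[(b)] No algorithm has ratio $o(p)$ and running time $g(p)(n+N)^{O(1)}$, for any function $g$.
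\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let the running time be $O((n+N)^\tau)$, and fix $m>85(\tau+4)/\varepsilon_0$. For a formula $\Phi$ with $v$ clauses, put
\[ N=2^{\lceil85v/m\rceil}\qquad\text{and}\qquad p_0=\Big\lfloor\frac{v}{C_2m\log v}\Big\rfloor=\Omega\Big(\frac{\log N}{\log\log N}\Big). \]
For each $p$ with $K\le p\le N$, let $p'=\min\{p,p_0\}$ and build $I(\Phi,p')$. By \eqref{eq-n} and \eqref{eq-count}, it has at most $N$ items and at most $N$ scenarios, and it can be built in time $O(N^3)$. Add zero scenarios until there are $N$. Then add $p-p'$ items that always cost $0$, each in its own group, and ask for solutions of size $p$.

By Lemma~\ref{lem-gap2}, we have $OPT\le K-1$ if $\Phi$ is satisfiable. Otherwise every solution has value at least $p'$, since it contains at least $p'$ of the original items.

Run the algorithm for all these $p$, and declare $\Phi$ satisfiable if some run returns a solution of value less than $p'$. This takes time $O(N^{\tau+4})=O(2^{\varepsilon_0v})$, and the answer is correct for every unsatisfiable formula. By ETH, there must be infinitely many $v$ for which the answer is wrong on some satisfiable formula. For such a formula, every run has ratio at least $p'/(K-1)$. This proves the bound for $K\le p\le N$. For $p<K$, it holds trivially once $\delta\le1/K$.

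(b) Choose $m$ from the exponent of the running time as in (a). Then fix a constant $p\ge K$ for which the ratio is less than $p/K$. By Lemma~\ref{lem-gap2}, a single run on $I(\Phi,p)$ decides $\Phi$ in time $O(2^{\varepsilon_0v})$, which contradicts ETH.
\end{proof}

For selection and representatives selection, taking the better of the solutions from Theorems~\ref{th-g} and \ref{th-round} gives ratio $O(\min\{p,\log N/\log\log N\})$. So part (a) is tight for these two problems. By Theorem~\ref{th-block}, the constant $\delta$ has to depend on the algorithm.

\section{Conclusion}

The element-wise worst-case scenario gives a $p$-approximation at the cost of one nominal problem. For the four basic problems and fixed $p$, any improvement needs essentially quadratic time under SETH, and an integer ratio $\rho<p$ has time exponent exactly $\lceil p/\rho\rceil$. Under ETH, polynomial time gains only constant factors over the ratio $p$. For the two selection problems, this remains true up to the point where rounding a linear relaxation becomes the better method.

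Two questions remain open. For a ratio $1<\rho<p$ that is not an integer, our results only place the exponent between $\lceil p/\rho\rceil$ and $\lceil p/\lfloor\rho\rfloor\rceil$, and the case $p=3$ suggests that matrix multiplication affects the answer. We also do not know whether Theorem~\ref{th-eth}(b) follows from the weaker assumption W[1]${}\ne{}$FPT.

\end{document}
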